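# The limits of task weighting: a hierarchy of transfer thresholds in deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint training can allow a network to learn tasks that are too noisy to learn separately. Which families of tasks can be rescued in this way, and does a shared network with the best task weights rescue all of them? We answer both questions for deep linear networks trained on low rank, noisy teachers. We consider students with $p$ copies of the first layer, each trained under its own weighting of the tasks, so that $p=1$ is the usual shared network. For every $p$ we find the exact threshold for learning and explicit weights that attain it. The threshold is given by the maximum of one quadratic form over matrices of rank at most $p$. Below it, no choice of weights, depth, width or stopping time helps. For an irreducible family of tasks, each additional copy strictly lowers the threshold until $p$ equals the dimension $d$ of the tasks' feature space, where gradient descent reaches the information-theoretic limit. A shared network can need $\sqrt{(d+2)/3}$ times as much data as this limit, and never needs more. Finally, deciding whether some weighting lets a shared network learn is NP-hard, although the same decision for $d$ copies is an eigenvalue computation.

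## 1 Introduction

The standard approach to multi-task learning attaches one head per task to a shared network and tunes the weight given to each task. Lampinen & Ganguli (2019) analyzed this architecture, with equal weights, for linear students of low rank noisy teachers. They showed that transfer is determined by the signal to noise ratios (SNRs) of the tasks and the alignment of their input features. They also observed that a task lying below its own detection threshold can become learnable next to an aligned task, and they proposed using the theory to select auxiliary tasks.

Now suppose that *every* available task is below threshold. When can the tasks rescue one another? If a shared network fails for all task weights, is the signal missing from the data, or is the architecture unable to use it?

Here we show that the architecture is often responsible, and we determine by how much. We place the shared network at the bottom of a hierarchy of students with $p=1,2,\dots$ copies of the first layer, and find the optimal threshold at every level, for any number of tasks of any rank. The resulting formula gives the exact worst case gap between any two levels, and it shows that optimal task weighting is computationally hard. It also has unexpected consequences for two or three tasks. For example, two equally strong tasks should be given unequal weights when their alignment is below $1/2$.

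Earlier work concerns the two ends of this hierarchy. Hong et al. (2023) and Baharav et al. (2025) found optimal scalar weights for data matrices with identical features, and the latter also analyze partially aligned features. At the other end, thresholds for two correlated spiked matrices were studied by Keup & Zdeborová (2025) and Li (2025). Spectral methods reach the information-theoretic threshold for two such matrices (Du et al., 2026) and for any number of symmetric ones (Yang et al., 2026). The closest formulas arise in multi-index models. There Kovačević et al. (2025) optimize over scalar weights, and Krzakala et al. (2026), proving a conjecture of Defilippis et al. (2025), optimize over matrix weights of unrestricted size. Our two endpoint formulas are analogues of theirs, and our weights extend their construction. To our knowledge, the optimal threshold at a prescribed size $p$, the sharp comparison between sizes, and the failure of every head throughout training are new.

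## 2 Theoretical framework

We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The input dimension $n$ tends to infinity. The abbreviation w.h.p. means with probability tending to one, and $o(1)$ denotes convergence to zero in probability.

### 2.1 A family of noisy teachers with overlapping features

There are $K$ tasks. Task $k$ has $m_k=\mathcal A_kn$ outputs, with $\mathcal A_k>0$ a fixed rational number. Its teacher and its input-output covariance on $n$ orthonormal training inputs are

$$\overline W_k=U_kH_k^{1/2}V^T,\qquad Y_k=\overline W_k+Z_k. \tag{1}$$

Here $V\in\mathbb R^{n\times d}$ and $U_k\in\mathbb R^{m_k\times d}$ are uniformly random matrices with orthonormal columns, $Z_k$ has i.i.d. $\mathcal N(0,1/n)$ entries, and all of these are independent.

The fixed, nonzero $d\times d$ matrices $H_k\succeq0$ encode the SNRs and alignments. A rank one task with SNR $\bar s_k$ has $H_k=\bar s_k^2a_ka_k^T$ for a unit vector $a_k$, and two such tasks have alignment $q=|a_j\cdot a_k|$. On its own, a task is visible in the top singular vectors of $Y_k$ exactly when $\|H_k\|^2/\mathcal A_k>1$ (Benaych-Georges & Nadakuditi, 2012).

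### 2.2 Weighted students, ports, and test error

We weight a task by rescaling its targets. To allow several weightings at once, we give the student $p$ copies of the input layer, called *ports*, and $p$ heads per task. All hidden units are shared. Each training input is shown once at each port. When it is shown at port $a$, head $j$ of task $k$ is trained on that task's target multiplied by $(C_k)_{ja}$.

The *weights* are thus fixed real $p\times p$ matrices $C_k$. The inputs remain white, and the training covariance and composite teacher are

$$\Sigma=\begin{bmatrix}C_1\otimes Y_1\\ \vdots\\ C_K\otimes Y_K\end{bmatrix},\qquad \overline W=\begin{bmatrix}C_1\otimes \overline W_1\\ \vdots\\ C_K\otimes \overline W_K\end{bmatrix}. \tag{2}$$

The choice $p=1$, $C_k=1$ is the network of Lampinen & Ganguli. For $p>1$, different tasks can use different mixtures of the first layer matrices, much as in cross-stitch networks (Misra et al., 2016).

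The student $W=W^{(L)}\cdots W^{(1)}$, with $L\ge2$, follows gradient flow on $\frac12\|\Sigma-W\|_F^2$. Its layers start at $\epsilon^{1/L}$ times $U_0,I,\dots,I,V_0^T$, where $0<\epsilon\le1$. The matrices $U_0,V_0$ have orthonormal columns, whose number is the width. For a *random* student they are independent and uniform. For a *training-aligned* (TA) student they are the leading singular vectors of $\Sigma$, chosen uniformly at random within degenerate singular spaces.

Let $P_k$ project onto the heads of task $k$. For $C_k\neq0$, the test error on this task is

$$\varepsilon_k(t)=\frac{\mathbb E_{\rm init}\|P_k(W(t)-\overline W)\|_F^2}{\|P_k\overline W\|_F^2}. \tag{3}$$

Only the initialization is averaged, so a stopping time may depend on both the data and the teachers. The zero map has error $1$. Projecting $P_kW$ orthogonally onto matrices of the form $C_k\otimes\widehat W$ gives an ordinary predictor $\widehat W$ of $\overline W_k$, whose mean relative error is at most $\varepsilon_k$.

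## 3 When joint training rescues a task

### 3.1 One threshold for each number of ports

The tasks enter the theory through a single linear map on $d\times d$ matrices. Define

$$\mathcal M(R)=\sum_{k=1}^K\frac{H_kRH_k}{\mathcal A_k},\qquad \Lambda_p=\max\big\{\langle R,\mathcal M(R)\rangle:\ R\succeq0,\ \|R\|_F=1,\ \operatorname{rank}R\le p\big\}. \tag{4}$$

**Thm 1 (Rescue threshold).**

*(a) Suppose $\Lambda_p<1$. For any weights and every task with $C_k\ne0$,*

$$\inf_{t\ge0}\varepsilon_k(t)\ge1-o(1).$$

*This holds uniformly over TA and random students of all depths, widths and initial scales $\epsilon$.*

*(b) Suppose $\Lambda_p>1$, and use the weights (6) below. There is a constant $c_0>0$ such that w.h.p., for all sufficiently small $\epsilon$, some task has*

$$\inf_{t\ge0}\varepsilon_k(t)\le1-c_0.$$

*This holds for TA students of any depth and width, and for random students with one hidden layer of any width.*

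The two ends of the hierarchy are

$$\Lambda_1=\max_{|x|=1}\sum_k\frac{(x^TH_kx)^2}{\mathcal A_k},\qquad \Lambda_d=\lambda_{\max}\Big(\sum_k\frac{H_k\otimes H_k}{\mathcal A_k}\Big), \tag{5}$$

where the second identity is checked in App. E. Thus a shared network can pool the evidence that the tasks provide about any *one* input feature. Extra hidden units do not let it pool evidence across features, but extra ports do.

### 3.2 Below threshold: the signal is spread over all modes

A singular vector of $\Sigma$ has one component at each port, so its overlap with the teacher features is a $p\times d$ matrix. This is the origin of the rank constraint in (4). When $\Lambda_p<1$, we show that the modes with singular values in any interval carry an amount of signal at most proportional to the length of that interval (App. B). This includes intervals inside the noise spectrum, in its gaps, and at zero. A student must therefore learn many modes to collect any signal. Each mode that brings signal to a head also brings it noise (App. C), and the noise cancels the gain.

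### 3.3 Above threshold: optimal weights

Let $R$ attain $\Lambda_p$, and let the columns of $O$ be an orthonormal basis of its range. Set

$$X_k=\frac{O^TH_kO}{\Lambda_p\mathcal A_k},\qquad S=\Big(I+\sum_k\mathcal A_kX_k\Big)^{1/2},\qquad C_k=X_k^{1/2}(I+X_k)^{-1/2}S^{-1}, \tag{6}$$

padding $C_k$ with zeros if $\operatorname{rank}R<p$. When $\Lambda_p>1$, these weights place a singular value of $\Sigma$ near $1$ and keep the noise spectrum strictly below it (App. D). For a shared network they reduce to

$$C_k^2\ \propto\ \frac{x^TH_kx}{\Lambda_1\mathcal A_k+x^TH_kx},$$

where $x$ is the maximizer in (5).

### 3.4 Comparison with non-gradient algorithms

**Thm 2 (Information limit).** *If $\Lambda_d<1$, then for every $k$ and every estimator $\widehat W$ computed from $Y_1,\dots,Y_K$,*

$$\liminf_{n\to\infty}\ \mathbb E\|\widehat W-\overline W_k\|_F^2\big/\|\overline W_k\|_F^2\ge1.$$

So gradient descent with $d$ ports has the best threshold of any algorithm. When $\Lambda_1<1<\Lambda_d$, the data contain a learnable signal that no weighting of the shared network extracts.

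## 4 The price of a shared first layer

Call the tasks *irreducible* if no proper nonzero subspace of $\mathbb R^d$ is invariant under all the $H_k$. For rank one tasks, this means that the $a_k$ span $\mathbb R^d$ and cannot be split into two mutually orthogonal groups.

**Thm 3 (Value of a port).**

1. *For irreducible tasks, $\Lambda_1<\Lambda_2<\dots<\Lambda_d$.*
2. *For all tasks, $\Lambda_p/(p+2)$ is nonincreasing in $p$, and $\Lambda_d\le\sqrt K\,\Lambda_1$.*
3. *For every $d$ there are $K=O(d^2)$ rank one tasks with $\Lambda_p=\frac{p+2}{3}\Lambda_1$ for all $p\le d$.*

These bounds translate into amounts of data. Using $\mathcal Dn\ge n$ whitened examples multiplies each $H_k$ by $\mathcal D$ (Lampinen & Ganguli, 2019, App. G). For weak tasks, the critical number of examples is therefore $n/\sqrt{\Lambda_p}$. In the worst case, an optimally weighted shared network needs exactly $\sqrt{(d+2)/3}$ times the information-theoretic minimum. In terms of the number of tasks, the worst case factor has order $K^{1/4}$.

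The gap already appears for two rank one tasks of equal strength $\theta=\bar s^4/\mathcal A$ and alignment $q$:

$$\Lambda_1=\begin{cases}\theta\Big(1+\dfrac{q^4}{1-2q^2}\Big)&q\le\frac12,\\[2mm] \theta\,(1+q)^2/2&q\ge\frac12,\end{cases}\qquad\qquad \Lambda_2=\theta(1+q^2). \tag{7}$$

A weakly aligned task offers a gain of order $q^2$, of which a shared network obtains only order $q^4$. Equal weights give a composite teacher with top singular value $\bar s\sqrt{1+q}$ and aspect ratio $2\mathcal A$, so their threshold is $\theta(1+q)^2/2=1$. They are therefore strictly suboptimal for $q<1/2$, even though the two tasks are interchangeable.

Next take three such tasks at $60^\circ$ to one another in a plane. Then $\Lambda_1=9\theta/8$, the same as for two of them, while $\Lambda_2=3\theta/2$. For $2/3<\theta<8/9$, two ports succeed and every weighted shared student fails.

**Thm 4 (Hardness of task weighting).** *Given rational $H_k$ and $\mathcal A_k$, deciding whether $\Lambda_1>1$ or $\Lambda_1<1$ is NP-hard. This holds even for rank one tasks that are each below threshold and satisfy $\Lambda_d>1$.*

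For rank one tasks, $\Lambda_1$ is the fourth power of a $2\to4$ operator norm, whose hardness is known (Barak et al., 2012). App. F gives a direct reduction with the additional properties. By contrast, the optimal weights for $d$ ports come from a $d^2\times d^2$ eigenvalue problem.

## 5 Discussion

We have found when a family of unlearnable tasks can be rescued by joint training in a deep linear network. Width and depth do not change the optimal threshold, while the number of separately weighted copies of the first layer does. With one copy, the threshold can be far from the information limit and is hard to compute. With $d$ copies, it equals that limit and is easy to compute.

Our results locate the onset of learning. They do not treat the boundary $\Lambda_p=1$ or give each task's error above it, and the optimal weights assume that the $H_k$ are known. For deep random students we have proved only the negative half of Thm 1. Three further questions seem natural: (1) whether time-varying weights, or separate learning rates for the heads, can take a shared network beyond $\Lambda_1$; (2) whether the weights (6) can be learned from the data; and (3) whether nonlinear networks show a similar hierarchy.

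## A Random matrix preliminaries

Write $\operatorname{Im}M=(M-M^*)/2i$. If $\operatorname{Im}M=Q\succ0$, then

$$-\operatorname{Im}M^{-1}=M^{-1}QM^{-*}\preceq Q^{-1}. \tag{8}$$

The inequality holds because $Q^{-1/2}MQ^{-1/2}$ is a Hermitian matrix plus $iI$.

We use three published facts. Let $X$ be a centered symmetric Gaussian matrix of dimension $O(n)$ with $\|\mathbb EX^2\|=O(1)$, whose entries have a covariance matrix of norm $O(1/n)$.

- **(F1)** For $\operatorname{Im}z>0$, the equation $G^{-1}+\mathbb E[XGX]=zI$ has a unique solution with $\operatorname{Im}G\prec0$. The same holds with any positivity preserving linear map on a direct sum of matrix algebras in place of $G\mapsto\mathbb E[XGX]$ (Helton et al., 2007).
- **(F2)** For fixed $z$, this solution satisfies $\|\mathbb E(z-X)^{-1}-G\|\to0$ (Bandeira et al., 2023, Thm 2.8).
- **(F3)** If the equation has a solution $G\succ0$ at a real $z$, then $\|X\|\le z+o(1)$ (ibid., Cor. 2.2 and Lehner's formula, Lemma 2.4).

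Let $\Sigma_0=\Sigma-\overline W$ be the noise. Put $\mathbb S=\begin{pmatrix}0&\Sigma^T\\ \Sigma&0\end{pmatrix}$ and define $\mathbb S_0$ likewise. Index the blocks by $0$ for the inputs and $1,\dots,K$ for the tasks. All these matrices have bounded norm w.h.p.

For $X=\mathbb S_0$, the solution in (F1) is block diagonal with blocks $G_j\otimes I$, where the $p\times p$ matrices $G_j$ solve

$$G_0^{-1}=z-\sum_k\mathcal A_kC_k^TG_kC_k,\qquad G_k^{-1}=z-C_kG_0C_k^T. \tag{9}$$

Uniqueness implies $G_j^T=G_j$.

Let $J=\operatorname{diag}(I_p\otimes V,I_p\otimes U_1,\dots,I_p\otimes U_K)$. Then $\mathbb S=\mathbb S_0+JTJ^T$, where the only nonzero blocks of $T$ are $T_k=C_k\otimes H_k^{1/2}$ in position $(k,0)$ and their transposes. Condition on $J$. Each entry of $J^T(z-\mathbb S_0)^{-1}J$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussians. By concentration and (F2), this matrix converges in probability to $\mathcal G=\operatorname{diag}(G_j\otimes I_d)$. The resolvent identity then gives

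$$J^T(z-\mathbb S)^{-1}J\ \longrightarrow\ (\mathcal G^{-1}-T)^{-1}. \tag{10}$$

Call the diagonal blocks of this limit $F_0,\dots,F_K$. A Schur complement gives $F_0=\Phi^{-1}$, where $\Phi$ acts on $p\times d$ matrices by

$$\Phi\xi=G_0^{-1}\xi-\sum_kC_k^TG_kC_k\,\xi H_k. \tag{11}$$

## B No mode carries signal below threshold

Fix a task $k$. Let $\Sigma=\sum_i\hat s_i\hat u_i\hat v_i^T$ be any SVD with all $\hat s_i>0$, and put $\gamma_i=\hat u_i^TP_k\overline W\hat v_i$.

**Lemma 1.** *If $\Lambda_p<1$, there is a constant $B$ such that for every fixed $\lambda\in\mathbb R$ and $\eta>0$,*

$$\sum_{i:\,|\hat s_i-\lambda|\le\eta}|\gamma_i|\le B\eta+o(1).$$

*Consequently $\sum_i\gamma_i^2=o(1)$.*

**Proof.** Take $z=\lambda+i\eta$. The matrices $\Gamma_j=-\operatorname{Im}G_j$ and $Q_j=\operatorname{Im}G_j^{-1}$ are real and positive definite. By (8) and (9),

$$Q_0=\eta+\sum_{j\ge1}\mathcal A_jC_j^T\Gamma_jC_j,\qquad Q_j=\eta+C_j\Gamma_0C_j^T\ \ (j\ge1),\qquad \Gamma_j=G_jQ_jG_j^*. \tag{12}$$

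*Step 1: a lower bound on $\Phi$.* This step is modeled on Haagerup's operator Cauchy–Schwarz inequality (see Pisier, 1996). For a nonzero **real** $p\times d$ matrix $\xi$, define

$$R=\xi^T\Gamma_0^{-1}\xi,\qquad x=Q_0^{-1/2}G_0^{-1}\xi,\qquad y=Q_0^{-1/2}\sum_{j\ge1}C_j^TG_jC_j\xi H_j.$$

Then $R$ is real, positive semidefinite and of rank at most $p$. Also $x-y=Q_0^{-1/2}\Phi\xi$, and $x^*x=R$ by (12).

Write $y=\sum_j\alpha_j\beta_j$ with

$$\alpha_j=\mathcal A_j^{1/2}Q_0^{-1/2}C_j^T\Gamma_j^{1/2},\qquad \beta_j=\mathcal A_j^{-1/2}\Gamma_j^{-1/2}G_jC_j\xi H_j.$$

By (12) we have $\sum_j\alpha_j\alpha_j^*\preceq I$, $\ G_j^*\Gamma_j^{-1}G_j=Q_j^{-1}$, and $C_j^TQ_j^{-1}C_j\preceq\Gamma_0^{-1}$. Hence

$$y^*y\preceq\sum_j\beta_j^*\beta_j\preceq\mathcal M(R).$$

It follows that $\|yR^{1/2}\|_F\le\sqrt{\Lambda_p}\,\|R\|_F$, while $\|xR^{1/2}\|_F=\|R\|_F$. The triangle inequality gives $\|x-y\|_F\|R\|^{1/2}\ge(1-\sqrt{\Lambda_p})\|R\|_F$. Since $\|R\|\le\|R\|_F$ and $\operatorname{tr}R\le\sqrt p\,\|R\|_F$,

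$$\|Q_0^{-1/2}\Phi\xi\|_F^2\ \ge\ \frac{(1-\sqrt{\Lambda_p})^2}{\sqrt p}\operatorname{tr}(\xi^T\Gamma_0^{-1}\xi). \tag{13}$$

*Step 2: comparison with the noise spectrum.* Put $D_j=-\operatorname{Im}F_j$ and $\rho=1+\max_j\|H_j\|/\mathcal A_j$. By (11) and (12),

$$\operatorname{Im}\Phi=Q_0\otimes I+\sum_{j\ge1}C_j^T\Gamma_jC_j\otimes H_j\preceq\rho\,Q_0\otimes I.$$

By (8), $D_0^{-1}=\Phi^*(\operatorname{Im}\Phi)^{-1}\Phi$. This matrix is real and symmetric, because $F_0^T=F_0$. It can therefore be bounded below by testing on real $\xi$ only, and (13) yields

$$D_0\preceq b\,\Gamma_0\otimes I,\qquad b=\frac{\rho\sqrt p}{(1-\sqrt{\Lambda_p})^2}.$$

Applying (8) to $\mathcal G^{-1}-T$ gives $D_k\preceq Q_k^{-1}\otimes I$. Together these bounds imply, for every $z$,

$$\operatorname{tr}(D_kT_kD_0T_k^T)\le b\operatorname{tr}(Q_k^{-1}C_k\Gamma_0C_k^T)\operatorname{tr}H_k\le b\,p\operatorname{tr}H_k. \tag{14}$$

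*Step 3: return to the modes.* Let $E$ be the spectral projection of $\mathbb S$ on $[\lambda-\eta,\lambda+\eta]$. Then $E\preceq-2\eta\operatorname{Im}(z-\mathbb S)^{-1}$. Let $\mathbb B$ have the single nonzero block $C_k\otimes\overline W_k$, in position $(k,0)$. By (10) and (14),

$$\|E\mathbb BE\|_F^2=\operatorname{tr}(E\mathbb BE\mathbb B^T)\le4\eta^2b\,p\operatorname{tr}H_k+o(1).$$

The vectors $w_i=(\hat v_i,\hat u_i)/\sqrt2$ are orthonormal eigenvectors of $\mathbb S$, and $\gamma_i=2w_i^T\mathbb Bw_i$. So the sum in the lemma is at most twice the nuclear norm of $E\mathbb BE$. This matrix has rank at most $pd$, which proves the first claim.

For the second, cover the spectrum by $O(1/\eta)$ such intervals. This gives $\sum_i\gamma_i^2\le O(\eta)+o(1)$ for every $\eta>0$. ∎

## C Failure of every head: proof of Thm 1(a)

A mode with little signal could still help a head if it brought that head very little noise. We exclude this by a net argument in the spirit of Rudelson & Vershynin (2016).

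Split $\mathbb R^p$ orthogonally into minimal subspaces invariant under all the $C_j^TC_j$. Since $\Sigma^T\Sigma=\sum_jC_j^TC_j\otimes Y_j^TY_j$, we can choose the SVD so that each $\hat v_i$ lies in $\mathcal V_*\otimes\mathbb R^n$ for one of these subspaces $\mathcal V_*$.

**Lemma 2.** *For every $\delta>0$ there is $\kappa>0$ such that, w.h.p., every mode with $\hat s_i\ge\delta$ has either $P_k\hat u_i=0$ or $|P_k\hat u_i|\ge\kappa$.*

**Proof.** Fix $\mathcal V_*$. If $C_k\mathcal V_*=0$, the first alternative holds, so assume otherwise. Condition on the teachers. Reshape a singular pair into matrices $v\in\mathbb R^{n\times p}$ and $u_j\in\mathbb R^{m_j\times p}$. They satisfy

$$Y_jvC_j^T=su_j\quad(1\le j\le K),\qquad \sum_jY_j^Tu_jC_j=sv. \tag{15}$$

Call $(s,v^Tv,u_1^Tu_1,\dots,u_K^Tu_K)$ the *type* of the pair. On the event that the $\|Y_j\|$ are bounded, all types with $s\ge\delta$ lie in a compact set independent of $n$, in which $v^Tv$ has trace one and range inside $\mathcal V_*$. By compactness, it suffices to show that each type $\tau$ with $u_k^Tu_k=0$ has a neighborhood that w.h.p. contains the type of no solution.

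Fix $\zeta>0$. By polar decomposition, a solution whose type is close enough to $\tau$ yields a point of type exactly $\tau$ that satisfies (15) with error at most $\zeta$. We rule out such points for small $\zeta$.

Let $\mathcal V$ and $\mathcal U_j$ be the ranges of the Gram matrices in $\tau$. Comparing row spaces in (15) shows that the error is bounded below by a positive constant unless

$$\mathcal U_j\subseteq C_j\mathcal V\ \text{ for all }j,\qquad \mathcal V\subseteq\sum_jC_j^T\mathcal U_j.$$

Assume these inclusions. They cannot all be equalities: in that case $\mathcal V$ would be invariant under every $C_j^TC_j$, so $\mathcal V=\mathcal V_*$ and $\mathcal U_k=C_k\mathcal V_*\ne0$. Therefore the numbers

$$N=n\dim\mathcal V+\sum_jm_j\dim\mathcal U_j,\qquad N'=(n-p)\dim\sum_jC_j^T\mathcal U_j+\sum_jm_j\dim C_j\mathcal V$$

satisfy $N'-N\ge c_1n$ for some $c_1>0$ and all large $n$.

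The points of type $\tau$ lie in a bounded subset of an $N$-dimensional space, so they have a $\zeta$-net of size $(O(1)/\zeta)^N$. Fix a net point. Let $\Pi$ project onto an $(n-p)$-dimensional subspace orthogonal to the columns of $v$. The Gaussian matrices $Z_jvC_j^T$ and $\Pi\sum_jZ_j^Tu_jC_j$ are independent. Their joint covariance has rank $N'$, and its nonzero eigenvalues have order $1/n$. So the net point satisfies (15) with error $O(\zeta)$ with probability at most $O(\zeta)^{N'}$.

A union bound gives total probability at most $e^{O(n)}\zeta^{c_1n}$, with constants independent of $\zeta$. This tends to zero for small $\zeta$. ∎

**Proof of Thm 1(a).** The initialization is balanced, so each singular value $s$ of $W$, with singular vectors $u,v$, obeys

$$\dot s=Ls^{2-2/L}(u^T\Sigma v-s) \tag{16}$$

(Arora et al., 2019, Thm 3). Hence $\|W(t)\|\le\max(1,\|\Sigma\|)$, which is w.h.p. at most a constant $B'$.

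Any pair of orthogonal transformations of the inputs and outputs that fixes $\Sigma$ commutes with the flow and preserves the law of the initialization. It therefore fixes $\mathbb E_{\rm init}W(t)$. Apply this to the sign change of one pair $(\hat u_i,\hat v_i)$, and to the sign change of one left or right null vector. We obtain

$$\mathbb E_{\rm init}W(t)=\sum_if_i\hat u_i\hat v_i^T,\qquad |f_i|\le B'.$$

By Jensen's inequality and the orthonormality of the $\hat v_i$,

$$(\varepsilon_k(t)-1)\|P_k\overline W\|_F^2\ \ge\ \sum_i\big(f_i^2|P_k\hat u_i|^2-2f_i\gamma_i\big).$$

Terms with $P_k\hat u_i=0$ vanish. By Lemma 2, every other term with $\hat s_i\ge\delta$ is at least $-\gamma_i^2/\kappa^2$. The terms with $\hat s_i<\delta$ are at least $-2B'|\gamma_i|$. By Lemma 1, the sum is at least $-2BB'\delta-o(1)$. This bound does not depend on the student or on $t$, and $\delta$ is arbitrary. ∎

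## D Learning above threshold: proof of Thm 1(b)

Padding the weights with zeros does not affect the nonzero modes, so in Steps 1–3 we use the unpadded weights (6). Write $\Lambda=\Lambda_p>1$.

*Step 1: an explicit solution at $z=1$.* For any matrix $M$, the curve $(I+tM)R(I+tM)^T$ stays positive semidefinite with rank at most $p$. Differentiating the Rayleigh quotient of $\mathcal M$ along it gives $R\mathcal M(R)=\Lambda R^2$. Hence $O^T\mathcal M(R)=\Lambda O^TR$. With $\xi_0=O^TR$ and $R_0=O^TRO\succ0$, this implies

$$\sum_kX_k\xi_0H_k=\xi_0,\qquad \sum_k\mathcal A_kX_kR_0X_k=\Lambda^{-1}R_0. \tag{17}$$

Put $G_0=S^2$ and $G_k=I+X_k$. Then

$$C_kG_0C_k^T=X_k(I+X_k)^{-1},\qquad C_k^TG_kC_k=S^{-1}X_kS^{-1}.$$

So these matrices solve (9) at $z=1$. By (11) and (17), they also give $\Phi(S\xi_0)=0$.

*Step 2: the noise stays below $1$.* Linearizing (9) at this solution gives $(\mathrm{Id}-\mathcal L)\,dG=-(G_j^2)_j\,dz$, where

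$$(\mathcal LE)_0=G_0\Big(\sum_k\mathcal A_kC_k^TE_kC_k\Big)G_0,\qquad (\mathcal LE)_k=G_kC_kE_0C_k^TG_k.$$

The map $\mathcal L$ preserves positivity and exchanges block $0$ with the other blocks. On block $0$, its square is

$$E_0\mapsto\sum_k\mathcal A_kSX_kS^{-1}E_0S^{-1}X_kS.$$

By (17), this has the positive definite eigenvector $SR_0S$, with eigenvalue $1/\Lambda$. Thus $\mathcal L$ has spectral radius $\Lambda^{-1/2}<1$.

The implicit function theorem now extends the solution analytically to a neighborhood of $z=1$. It is real and symmetric for real $z$, and

$$G'(1)=-\sum_{r\ge0}\mathcal L^r\big((G_j^2)_j\big)\prec0.$$

For a small $c\in(0,1/4)$, the solution is still positive definite at $z=1-2c$. So (F3) gives $\|\Sigma_0\|\le1-2c+o(1)$.

*Step 3: the signal reaches $1$.* Since $G'(1)\prec0$, our solution has negative imaginary part at $z=1+i\eta$ for small $\eta>0$. By (F1) it is the solution that appears in (10). There $\Phi(S\xi_0)=O(\eta)$, so $\|F_0\|$ is at least a constant times $1/\eta$. By (10), $\mathbb S$ has w.h.p. an eigenvalue within $O(\eta)$ of $1$. As $\eta$ is arbitrary, $\hat s_1=\|\Sigma\|\ge1-o(1)$.

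Consequently, w.h.p. every top singular pair of $\Sigma$ satisfies

$$\hat u^T\overline W\hat v\ge\hat s_1-\|\Sigma_0\|\ge c.$$

Let $\hat U,\hat V$ contain the singular vectors with singular value $\hat s_1$. For any $A\succeq0$, diagonalizing $A$ gives

$$\|\hat UA\hat V^T-\overline W\|_F^2-\|\overline W\|_F^2\le(\operatorname{tr}A)^2-2c\operatorname{tr}A. \tag{18}$$

*Step 4: TA students.* Fix the data and let $\epsilon\to0$. The TA modes evolve independently, according to (16) with $u^T\Sigma v=\hat s_i$ (Saxe et al., 2014). Mode $i$ reaches any fixed level in $(0,\hat s_i)$ at a time asymptotic to $t_\epsilon/\hat s_i$, where

$$t_\epsilon=\int_\epsilon^1\frac{ds}{Ls^{2-2/L}}\to\infty.$$

Stop when the top modes have total strength $c$. At this time all other modes tend to zero, so the limiting excess error in (18) is at most $-c^2$.

*Step 5: random students with one hidden layer.* Let $\Psi$ stack $W^{(1)T}$ on top of $W^{(2)}$. Balancedness gives $\dot\Psi=\mathbb S\Psi-\frac12\Psi\Psi^T\Psi$, and therefore (Fukumizu, 1998)

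$$\Psi\Psi^T=e^{\mathbb St}\Psi_0\Big(I+\Psi_0^T\int_0^te^{2\mathbb Sr}dr\,\Psi_0\Big)^{-1}\Psi_0^Te^{\mathbb St}.$$

Fix $a>0$, choose $t$ by $\epsilon e^{2\hat s_1t}=4a$, and let $\epsilon\to0$. Then $W\to\hat UA\hat V^T$, where

$$A=D(I+D/\hat s_1)^{-1},\qquad D=a\,gg^T,\qquad g=\hat V^TV_0+\hat U^TU_0.$$

Put $\tau=\operatorname{tr}D$. Then $\tau-\tau^2/\hat s_1\le\operatorname{tr}A\le\tau$. Since $c\le\hat s_1$, the right side of (18) is at most $3\tau^2-2c\tau$.

Each entry of $g$ is the sum of two independent coordinates of uniform unit vectors, so its kurtosis is at most $3$. Cauchy–Schwarz then gives $\mathbb E\tau^2\le3(\mathbb E\tau)^2$. Choose $a$ so that $\mathbb E\tau=c/9$. By bounded convergence, the limiting averaged excess error is at most $-c^2/9$.

In both cases the total squared error is below the constant $\|\overline W\|_F^2$ by a fixed amount. The total is a sum over tasks, so some task has $\varepsilon_k\le1-c_0$, with $c_0=c^2/(10\|\overline W\|_F^2)$. ∎

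## E The information limit: proof of Thm 2

We first check that every real $d\times d$ matrix $\Theta$ satisfies

$$\langle\Theta,\mathcal M(\Theta)\rangle\le\Lambda_d\|\Theta\|_F^2, \tag{19}$$

which also proves (5). Use the SVD to write $\Theta=ab^T$ with $\|aa^T\|_F=\|bb^T\|_F=\|\Theta\|_F$. The left side of (19) equals $\sum_k\langle a^TH_ka,b^TH_kb\rangle/\mathcal A_k$. Cauchy–Schwarz and (4) give the bound.

The rest is the second moment method (see Banks et al., 2018). If $U$ is a uniform orthonormal $d$-frame in $\mathbb R^m$, then

$$\mathbb Ee^{\langle M,U\rangle}\le e^{\|M\|_F^2/2(m-d)}. \tag{20}$$

Indeed, given the earlier columns, each column is uniform on the unit sphere of a space of dimension greater than $m-d$.

Let primes denote an independent copy of the teachers. Put $\Theta=V^TV'$ and

$$\Omega=\sum_k\langle\overline W_k,\overline W_k'\rangle=\sum_k\langle U_k^TU_k',H_k^{1/2}\Theta H_k^{1/2}\rangle.$$

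Choose $r>1$ and $\mu$ with $r^2\Lambda_d<\mu<1$, and let $g$ be a standard Gaussian $d\times d$ matrix. Apply (20) to the $U_k'$, then (19), then (20) to $V'$. For large $n$,

$$\mathbb Ee^{rn\Omega}\le\mathbb Ee^{\mu n\|\Theta\|_F^2/2}=\mathbb Ee^{\sqrt{\mu n}\langle g,\Theta\rangle}\le\mathbb Ee^{\mu n\|g\|_F^2/2(n-d)}=O(1).$$

Let $\widehat W_*=\mathbb E[\overline W_k\mid Y_1,\dots,Y_K]$. Let $\ell$ be the likelihood ratio of the data against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Bayes' rule and a Gaussian integral give

$$\big(\mathbb E\|\widehat W_*\|_F\big)^2\le\mathbb E_0\|\ell\,\widehat W_*\|_F^2=\mathbb E\big[\langle\overline W_k,\overline W_k'\rangle e^{n\Omega}\big].$$

The overlap $\langle\overline W_k,\overline W_k'\rangle$ is bounded and tends to zero in probability. By Hölder's inequality, the right side tends to zero. Since $\widehat W_*$ is bounded, the minimum mean squared error $\|\overline W_k\|_F^2-\mathbb E\|\widehat W_*\|_F^2$ tends to $\|\overline W_k\|_F^2$. ∎

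## F Comparing and computing the thresholds

### F.1 Proof of Thm 3

*Part 1.* Suppose $\Lambda_{p+1}=\Lambda_p$ with $p<d$, and let $R$ attain $\Lambda_p$. For $y\in\ker R$ and $t>0$, the matrix $R+tyy^T$ has rank at most $p+1$ and squared norm $1+O(t^2)$. Its quadratic form is at least $\Lambda_p+2t\,y^T\mathcal M(R)y$. Hence $y^T\mathcal M(R)y=0$, which means $RH_ky=0$ for all $k$. So $\ker R$ is a proper nonzero invariant subspace, contradicting irreducibility.

*Part 2.* Let $p<r$. Write a maximizer for $\Lambda_r$ as $aa^T$ with $a\in\mathbb R^{d\times r}$. Let $\Pi$ be a uniformly random rank $p$ projection of $\mathbb R^r$. If $M\succeq0$ has eigenvalues $\mu_i$, then

$$\mathbb E\operatorname{tr}(\Pi M\Pi M)=\sum_{i,j}\mu_i\mu_j\,\mathbb E\Pi_{ij}^2.$$

The entry $\Pi_{11}$ has the law $\mathrm{Beta}(p/2,(r-p)/2)$, and $\sum_j\mathbb E\Pi_{ij}^2=p/r$. Dropping the off-diagonal terms gives a lower bound, and $2\mu_i\mu_j\le\mu_i^2+\mu_j^2$ gives an upper bound:

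$$\frac{p(p+2)}{r(r+2)}\|M\|_F^2\le\mathbb E\operatorname{tr}(\Pi M\Pi M)\le\frac pr\|M\|_F^2.$$

The matrix $R=a\Pi a^T$ has rank at most $p$. Use the lower bound with $M=a^TH_ka$ and the upper bound with $M=a^Ta$ to obtain

$$\frac{p(p+2)}{r(r+2)}\Lambda_r\le\mathbb E\langle R,\mathcal M(R)\rangle\le\Lambda_p\,\mathbb E\|R\|_F^2\le\frac pr\Lambda_p.$$

This is the claimed monotonicity.

For the second bound, let $R$ attain $\Lambda_d$. Each task has $\|H_k\|^2/\mathcal A_k\le\Lambda_1$. Since $R^2$ is a convex combination of rank one projections, convexity gives $\sum_k(\operatorname{tr}R^2H_k)^2/\mathcal A_k\le\Lambda_1$. By Cauchy–Schwarz,

$$\Lambda_d\le\sum_k\frac{\|H_k\|\operatorname{tr}(R^2H_k)}{\mathcal A_k}\le\sqrt{K\Lambda_1}\,\sqrt{\Lambda_1}.$$

*Part 3.* One can construct in polynomial time a list of $M$ vectors $\sigma\in\{\pm1\}^d$, with $d\le M=O(d^2)$, whose coordinates are unbiased and four-wise independent (Alon et al., 1986). For this list,

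$$\sum_\sigma(\sigma\cdot x)^4=M\Big(3|x|^4-2\sum_ix_i^4\Big). \tag{21}$$

Let $w_k$ range over the list and the $d$ vectors $(2M)^{1/4}e_i$. Take $H_k=w_kw_k^T$ and $\mathcal A_k=1$. Then $\sum_k(w_k\cdot x)^4=3M|x|^4$. By polarization, $\sum_kw_k^{\otimes4}$ is $M$ times the fourth moment tensor of a standard Gaussian vector. Therefore

$$\langle R,\mathcal M(R)\rangle=M\big[(\operatorname{tr}R)^2+2\|R\|_F^2\big],$$

and $\Lambda_p=M(p+2)$ for $p\le d$. ∎

### F.2 Two and three tasks

For two tasks, let the unit vector $x$ make an angle $\phi$ with the bisector of $a_1$ and $a_2$, and put $y=\cos2\phi$. Then

$$(a_1\cdot x)^4+(a_2\cdot x)^4=\tfrac12\big[2-q^2+2qy-(1-2q^2)y^2\big].$$

The maximum over $y\in[-1,1]$ is at $y=q/(1-2q^2)$ if $q\le1/2$, and at $y=1$ otherwise. This gives $\Lambda_1$ in (7). By (5), $\Lambda_2/\theta$ is the top eigenvalue $1+q^2$ of the Gram matrix of the vectors $a_k\otimes a_k$.

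For three tasks at $60^\circ$, we have $\sum_k(a_k\cdot x)^4=\frac98|x|^4$. The polarization argument above gives $\Lambda_p=\frac38(p+2)\theta$ for $p=1,2$.

### F.3 Proof of Thm 4

Take a graph on $d\ge5$ vertices with edge set $\mathcal E$ and clique number $\omega$. We encode the question whether $\omega\ge h$, for $2\le h\le d$. Let the list of vectors $w_k$ contain:

- each $\sigma$ from (21), repeated $d$ times;
- both $e_i+e_j$ and $e_i-e_j$ for each edge $ij$, repeated $M$ times;
- each $e_i$, repeated $2M(d-\deg i)$ times.

The terms $\sum_ix_i^4$ cancel, leaving

$$\sum_k(w_k\cdot x)^4=M\Big(3d|x|^4+12\sum_{ij\in\mathcal E}x_i^2x_j^2\Big).$$

By Motzkin & Straus (1965), the maximum of $\sum_{ij\in\mathcal E}y_iy_j$ over probability vectors $y$ is $\frac12(1-1/\omega)$. With $H_k=\beta w_kw_k^T$ and $\mathcal A_k=1$, we therefore have

$$\Lambda_1=\beta^2M(3d+6-6/\omega).$$

Choose a rational $\beta>0$ of polynomial bit length such that

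$$3d+6-\frac6{h-1}<\frac1{\beta^2M}<3d+6-\frac6h.$$

Then $\Lambda_1>1$ if $\omega\ge h$, and $\Lambda_1<1$ otherwise.

Each task is below threshold, since $\|H_k\|^2\le\beta^2d^2<1/3$. Finally, the choice $R=I/\sqrt d$ in (4) gives $\Lambda_d\ge\beta^2Md^2>d^2/(3d+6)>1$. ∎
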